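# Online Influence Maximization under Decreasing Cascades without Order Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization under the decreasing cascade (DC) model after removing its order-independence assumption. The assumption already fails when an attempt succeeds with probability "strength of the sender times fatigue of the receiver".

Suppose instead that the cascade is *monotone*: an earlier or additional attempt never lowers the chance that a user has adopted by a given step. On every network, our algorithm Trace-Exp3 then has $1/2$-scaled regret at most $n\sqrt{2nT\ln n}$, with no offline oracle and no parameter estimation. For the class of monotone cascades, improving on $1/2$ by any constant is NP-hard. This class contains the strength-times-fatigue model, under an explicit bound on the spread of strengths, when users read a feed once or when attempts decay with time.

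Without monotonicity, every non-constant fatigue profile makes the problem NP-hard to approximate within $n^{1-\varepsilon}$, using two fixed sender strengths whose ratio is a sufficiently large constant.

## 1 Introduction

Influence maximization (IM) asks for $K$ seed users from whom a message spreads as far as possible [Kempe et al., 2003]. In online influence maximization (OIM), the diffusion parameters are unknown and the seeds are chosen repeatedly. The DC model of Kempe et al. [2005] brings market saturation into this problem through two axioms. First, an attempt on a user becomes less likely to succeed as failed attempts accumulate. Second, the total success probability of a group of attempts does not depend on their order. Together the axioms make the spread submodular, so greedy selection achieves the ratio $1-1/e$.

Kong et al. [2023] initiated OIM under DC. They treat probabilities that depend on the receiver and on the number of earlier failures. They ask how to include the influence of the sender, and they point to the two axioms as the difficulty.

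The difficulty appears with just two senders. Give them strengths $w$ and $w'$, and multiply the second attempt by a fatigue factor $\gamma$. The success probabilities of the two orders differ by
$$[w+(1-w)\gamma w']-[w'+(1-w')\gamma w]=(w-w')(1-\gamma).$$
So the most direct model of unequal senders and tired receivers is not order-independent. We therefore ask what remains possible when only the decreasing axiom is kept.

The answer depends on whether an additional or earlier attempt can hurt. If it cannot, we call the cascade monotone. The best polynomial-time ratios on arbitrary networks are as follows.

| Decreasing cascades that are | Best ratio | Source |
|---|---|---|
| order-independent | $1-1/e$ | Kempe et al. [2005], Feige [1998] |
| monotone | $1/2$ | Theorems 1 and 3 |
| unrestricted | not even $n^{-1+\varepsilon}$ | Theorem 4 |

The ratio $1/2$ is attained online. Trace-Exp3 samples one user, follows the successful edges back to a seed, and rewards that seed. Its regret is $O(n^{3/2}\sqrt{T\log n})$, although the model has exponentially many parameters and the greedy algorithm can lose a factor of order $K$. The analysis rests on a structural fact: in a monotone decreasing cascade, adding seeds never increases the expected size of an existing seed's activation tree (Theorem 2).

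The middle row needs a qualification. With synchronous steps and time-independent probabilities, monotonicity is equivalent to order independence. The class becomes strictly larger when attempts lose force with time, or when each user reads a feed once. In both settings, Proposition 1 gives an explicit range of sender strengths for which the strength-times-fatigue model is monotone. Theorem 4 applies both to the feed setting and to the synchronous, time-independent one.

## 2 Related Work

Offline guarantees for IM on general networks rest mainly on submodularity. Mossel and Roch [2010] proved that submodular local rules give a submodular spread in the general threshold model. Kagan et al. [2024] study threshold models with sender weights and general threshold distributions. These models are order-independent by construction.

Kempe et al. [2003] showed $n^{1-\varepsilon}$-hardness for general thresholds. Schoenebeck and Tao [2017] and Li et al. [2017] obtained polynomial hardness for nearly submodular rules. Those reductions use users who respond more to a second neighbor than to the first. No such user exists in a decreasing cascade, so we build the synergy from interference between attempts. We then amplify it by repeated composition, as in those papers and in Valiant [1984].

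OIM has $\widetilde O(\sqrt T)$ regret bounds under independent cascades [Wang and Chen, 2017; Wen et al., 2017; Zhang et al., 2022] and linear thresholds [Li et al., 2020]. For count-based DC, Kong et al. [2023] obtain $O(nm\sqrt{T\log T})$ on graphs with $m$ edges. These algorithms estimate parameters and call an offline oracle. Model-free methods such as that of Streeter and Golovin [2008] require submodularity. To our knowledge, no earlier constant-factor guarantee covers order-dependent decreasing cascades on general networks.

The step from shares to a factor of two is a known idea. Cross-monotone shares come from cost sharing [Moulin and Shenker, 2001]. The factor-two argument follows Vetta [2002], and its use with no-regret learners follows Blum et al. [2008] and Roughgarden [2015]. In competitive diffusion, Bharathi et al. [2007] and Goyal and Kearns [2012] bound the price of anarchy by attributing adoptions to seeds. The latter also show that removing a rival cannot hurt a player, for rules that depend on counts of active neighbors. Our contribution on this side is Theorem 2, for arbitrary sender-dependent probabilities and an order of attempts determined by the cascade itself.

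For a single user with a fixed order of senders, our rules are related to the submodular order functions of Udwani [2023], for which $1/2$ is also the optimal ratio in the value-oracle model. That theory does not cover a network of users with different orders.

## 3 Setting

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, and let $N(v)$ be the set of in-neighbors of $v$. Seeds are active at step $0$. A node $u\in N(v)$ that becomes active at step $\tau$ makes one attempt on $v$, delivered at step $d_v(\tau)$. We consider two conventions.

- **Synchronous.** Here $d_v(\tau)=\tau+1$, as in Kong et al. [2023].
- **Feed.** User $v$ reads her feed once, at a step $\tau_v\ge1$. Thus $d_v(\tau)=\tau_v$ if $\tau<\tau_v$, and $d_v(\tau)=\infty$ (never) otherwise.

Attempts on $v$ are processed by delivery step, with ties broken by a fixed order on $N(v)$. An attempt by $u$ delivered at step $\tau$ succeeds with probability $p_v(u,F,\tau)$, where $F$ is the set of senders that have already failed on $v$. At the first success, $v$ becomes active and the successful sender is its *parent*. The influence spread $r(S)$ is the expected final number of active nodes from the seed set $S$.

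Fix activation times $x\in\{0,1,\dots,\infty\}^{N(v)}$, where $\infty$ means never. List the delivered attempts in order as $u_1,u_2,\dots$, and put $q_j=p_v(u_j,\{u_1,\dots,u_{j-1}\},d_v(x_{u_j}))$. Define
$$\xi_v(u_j,x)=q_j\prod_{i<j}(1-q_i),\qquad H_v(\tau,x)=\sum_{j:\,d_v(x_{u_j})\le\tau}\xi_v(u_j,x).$$
Set $\xi_v(u,x)=0$ if the attempt of $u$ is not delivered. Thus $\xi_v(u,x)$ is the probability that $u$ is the parent, and $H_v(\tau,x)$ is the probability that $v$ is active by step $\tau$.

We always assume the first of the following properties.

**Decreasing.** If $F\subseteq F'$, then $p_v(u,F,\tau)\ge p_v(u,F',\tau)$.

**Order independence.** The probabilities do not depend on $\tau$, and the probability that a list of attempts all fail does not depend on the order of the list.

**Monotonicity.** If $x'\le x$ coordinatewise, then $H_v(\tau,x')\ge H_v(\tau,x)$ for every $\tau$.

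Order independence implies monotonicity, because $H_v(\tau,x)$ is then an increasing function of the set of attempts delivered by step $\tau$. For synchronous, time-independent probabilities the converse also holds. Indeed, either of two orders of a set can be scheduled entirely before the other, so monotonicity makes their success probabilities equal.

Our main example is the *multiplicative model*
$$p_v(u,F,\tau)=w_{uv}\,\gamma_v(|F|+1)\,\lambda^{\tau-1},\qquad 1=\gamma_v(1)\ge\gamma_v(2)\ge\cdots. \tag{1}$$
Here $w_{uv}$ is the strength of the sender and $\gamma_v$ is the fatigue profile. The factor $\lambda\in(0,1]$ allows novelty to fade with time [Wu and Huberman, 2007]. With synchronous steps and $\lambda=1$, constant fatigue profiles give the independent cascade model, and equal strengths give the model of Kong et al.

**Proposition 1.** *In model (1), suppose that $\bar w/\rho\le w_{uv}\le\bar w<1$ and $\gamma_v(k)\ge1-\delta>0$ for all $u,k$. The constants $\bar w,\rho,\delta$ may depend on $v$. The cascade is monotone if every node satisfies*
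$$(\rho-1)\,\delta\le(1-\delta)(1-\bar w)\,\kappa, \tag{2}$$
*where $\kappa=1$ in the feed convention and $\kappa=1-\lambda$ in the synchronous convention.*

For example, take $\bar w=\delta=0.2$. Feed users then tolerate strengths that differ by a factor of $4.2$, with no decay. The proof is in Appendix A.

In the online problem, a sequence of $T$ instances on the node set $V$ is fixed in advance, with spreads $r_1,\dots,r_T$. In round $t$, the learner chooses at most $K$ seeds $S_t$. It observes the active nodes and their parents, which is less than the partial edge-level feedback of Kong et al. The $\alpha$-scaled regret is
$$R_\alpha(T)=\alpha\max_{|O|\le K}\sum_{t=1}^Tr_t(O)-\mathbb E\sum_{t=1}^Tr_t(S_t).$$
A constant sequence gives the usual stochastic problem. Random reading times and random tie-breaking orders, drawn independently of the cascade and the learner, are covered by conditioning on them, provided that each realization is monotone.

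## 4 The Trace-Exp3 Algorithm

The algorithm keeps one weight per node and updates it as in Exp3 [Auer et al., 2002]. The reward of a seed is the event that a random user descends from it.

**Algorithm 1: Trace-Exp3**

*Input:* node set $V$, budget $K$, rate $\nu\in(0,1/2]$. Set $W_1(u)=1$ for all $u\in V$.

For $t=1,\dots,T$:

1. Set $\mu_t(u)=(1-\nu)\,W_t(u)/\sum_vW_t(v)+\nu/n$.
2. Draw $s_1,\dots,s_K$ independently from $\mu_t$, and seed $S_t=\{s_1,\dots,s_K\}$.
3. Draw a uniformly random node $z$. If $z$ is active, follow parents from $z$ back to a seed $s$ and set $\hat g_t(s)=1/\mu_t(s)$. All other values $\hat g_t(u)$ are zero.
4. Set $W_{t+1}(u)=W_t(u)\exp(\nu\hat g_t(u)/n)$.

A round takes $O(n\log n)$ arithmetic operations. The algorithm needs no advance knowledge of the edges or the probabilities.

### 4.1 Regret Bounds

**Theorem 1.** *For every sequence of monotone decreasing cascades, Trace-Exp3 with $\nu=\min\{1/2,\sqrt{n\ln n/(2T)}\}$ satisfies*
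$$R_{1/2}(T)\le n\sqrt{2nT\ln n}.$$

The proof is in Appendix B. The bound does not depend on the number of edges, the budget, or the number of parameters. It applies to model (1) under condition (2), and to every DC instance of Kempe et al. [2005]. On the count-based instances of Kong et al., it is not comparable with their bound, since their greedy oracle has the larger ratio $1-1/e$.

The theorem also gives an offline algorithm. Simulate $T=\lceil2n^3\ln n/\varepsilon^2\rceil$ rounds on one instance and return $S_t$ for a uniformly random $t$. The optimum is at least $1$, so the expected spread is at least $1/2-\varepsilon$ times the optimum.

### 4.2 The Cross-Monotonicity Condition

The parent edges form a forest rooted at the seeds. For $s\in S$, let $c(s,S)$ be the expected size of the tree rooted at $s$. Then $\sum_{s\in S}c(s,S)=r(S)$. The following property takes the place of submodularity.

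**Theorem 2.** *In a monotone decreasing cascade, if $s\in S\subseteq S'$, then*
$$r(S)\le r(S')\qquad\text{and}\qquad c(s,S')\le c(s,S).$$

*Proof.* Give each node $v$ an independent uniform number $\theta_v\in(0,1]$. Starting from $0$, lay out consecutive intervals of lengths $\xi_v(u_1,x),\xi_v(u_2,x),\dots$. Declare $u_j$ the parent of $v$ if $\theta_v$ lies in the $j$-th interval. That interval depends only on activations before the delivery of the $j$-th attempt. Hence this rule generates the cascade step by step with the correct law.

To *clamp* a node is to make it active at a prescribed step, whatever attempts it receives. We use two facts proved in Appendix A.

- For fixed $\theta$ and fixed clamped nodes, adding seeds outside the clamped nodes delays no activation (Lemma 1).
- If $x'\le x$ and $x'_u=x_u$, then $\xi_v(u,x')\le\xi_v(u,x)$ (Lemma 2).

The first fact, with nothing clamped, gives $r(S)\le r(S')$.

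Now fix a simple path $P=(v_0,\dots,v_\ell)$ with $v_0=s$. Let $E_P$ be the event that $v_{i-1}$ is the parent of $v_i$ for every $i\ge1$. Each node in the tree of $s$ has exactly one such path, so
$$c(s,S)=\sum_P\mathbb P_S(E_P).$$
It suffices to prove $\mathbb P_{S'}(E_P)\le\mathbb P_S(E_P)$ for each $P$.

On $E_P$, the activation times along the path are forced: $\sigma_0=0$ and $\sigma_i=d_{v_i}(\sigma_{i-1})$. We may assume that these are finite and that $v_1,\dots,v_\ell\notin S'$, since otherwise $\mathbb P_{S'}(E_P)=0$. Let $Y^S$ be the vector of activation times from $S$ when each $v_i$ is clamped at $\sigma_i$.

We claim that $E_P$ occurs if and only if, for each $i\ge1$, the number $\theta_{v_i}$ lies in the interval of $v_{i-1}$ computed from $Y^S$.

If $E_P$ occurs, clamping changes nothing, so the condition holds. Conversely, assume the condition, and suppose that the real and clamped processes agree before step $\tau$. Nodes off the path then make the same decisions at step $\tau$. Each $v_i$ sees the same attempts through step $\tau$ in both processes. By the condition, its first success is the attempt of $v_{i-1}$ at step $\sigma_i$. So the processes agree at step $\tau$ as well, and by induction $E_P$ occurs.

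The vector $Y^S$ does not depend on $\theta_{v_1},\dots,\theta_{v_\ell}$. Integrating these out gives
$$\mathbb P_S(E_P)=\mathbb E\prod_{i=1}^{\ell}\xi_{v_i}(v_{i-1},Y^S), \tag{3}$$
and the same formula holds for $S'$. By Lemma 1, $Y^{S'}\le Y^S$, with equality on the path. By Lemma 2, no factor in (3) increases when $S$ is replaced by $S'$. ∎

## 5 Hardness

Both results below concern the offline problem, with all probabilities known. The first shows that the ratio in Theorem 1 is optimal for the monotone class.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate IM within $1/2+\varepsilon$ on monotone decreasing cascades. This holds on acyclic networks in the feed convention with time-independent probabilities, and in the synchronous convention with time-dependent probabilities.*

The proof is in Appendix C. It uses a user with *ordinary* senders $y_1,\dots,y_M$, followed in the order by one *special* sender $y_0$. For parameters $p_0$ and $j_0$, set
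$$p(y_i,F)=p_0\quad(i\ge1),\qquad p(y_0,F)=1-(1-p_0)^{\max\{j_0-|F|,\,0\}}. \tag{4}$$
With $j$ ordinary attempts, the user adopts with probability $1-(1-p_0)^j$. If the special attempt is also present, the probability is $1-(1-p_0)^{\max\{j,j_0\}}$. So the rule is decreasing, and it is monotone in the feed convention.

Rule (4) also defeats the greedy algorithm. Take $j_0=2$ and $M=K$, let many such users share the same senders, and add $K$ disjoint edges of probability one. Greedy first picks $y_0$. After that, no single $y_i$ helps any user, so greedy spends its remaining budget on the disjoint edges. For small $p_0$ and many users, its ratio approaches at most $2/K$.

The second result shows that the decreasing axiom alone gives essentially no guarantee. In a *two-type cascade*, every node is either strong or weak. The $k$-th attempt on any node succeeds with probability $p_k$ if its sender is strong, and $p'_k$ if its sender is weak.

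**Theorem 4.** *Fix any non-constant sequence $1\ge p_1\ge p_2\ge\dots\ge0$. There is $\eta>0$ such that the following holds for every sequence $\eta\ge p'_1\ge p'_2\ge\dots\ge0$ and every $\varepsilon>0$. It is NP-hard to approximate IM within a factor $n^{1-\varepsilon}$ on two-type cascades over acyclic networks. This holds in the synchronous convention with any tie-breaking orders, and in the feed convention with weak senders listed first.*

The proof is in Appendix D. In particular, consider model (1) with $\lambda=1$, a common non-constant profile $\gamma$, and any top strength $\bar w\in(0,1]$. It is hard once a second strength is smaller by a large enough constant factor. This includes the profile $(1,0.99,0.99,\dots)$.

These theorems also limit online algorithms. Suppose that a polynomial-time learner has $R_\alpha(T)\le\mathrm{poly}(n)\,T^{1-c}$ for some $c>0$. Simulating it for polynomially many rounds would decide the corresponding gap problem. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such learner exists for a constant $\alpha>1/2$ in the setting of Theorem 3. The same holds for $\alpha=n^{-1+\varepsilon}$ in the setting of Theorem 4, when the two sequences are efficiently computable.

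## 6 Conclusion

Sender influence can be included in a decreasing cascade without order independence. When the cascade is monotone, the optimal polynomial-time ratio is $1/2$, and it can be reached online from parent edges alone. Without monotonicity, any non-constant fatigue combined with sufficiently unequal senders leads to $n^{1-\varepsilon}$-hardness.

Two questions about model (1) remain open. First, our results do not cover strength ratios that violate (2) but are below the constant of Theorem 4. For synchronous steps without decay, this includes ratios arbitrarily close to one. Second, Theorem 3 uses rule (4), so model (1) might admit a ratio above $1/2$ under condition (2).

## A Important Lemmas

**Lemma 1.** *Consider a monotone cascade. Fix $\theta$ and a set of clamped nodes with their times. If $S\subseteq S'$ and no node of $S'\setminus S$ is clamped, then the activation times satisfy $X^{S'}\le X^S$.*

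*Proof.* We show by induction on $\tau$ that $X^S_v\le\tau$ implies $X^{S'}_v\le\tau$. This is clear for $\tau=0$, for clamped nodes, and for nodes of $S'$.

Obtain $x$ and $x'$ from $X^S$ and $X^{S'}$ by replacing all entries that are at least $\tau$ with $\infty$. The induction hypothesis gives $x'\le x$. Any remaining node $v$ is active by step $\tau$ under $S$ exactly when $\theta_v\le H_v(\tau,x)$, and under $S'$ exactly when $\theta_v\le H_v(\tau,x')$. Monotonicity completes the step. ∎

**Lemma 2.** *In a monotone decreasing cascade, if $x'\le x$ and $x'_u=x_u$, then $\xi_v(u,x')\le\xi_v(u,x)$.*

*Proof.* Let $\tau=d_v(x_u)$, which we may assume is finite. Let $F$ and $F'$ be the sets of senders that precede $u$ under $x$ and $x'$. Since $d_v$ is nondecreasing, $F\subseteq F'$.

Let $y$ equal $x$ on $F$ and $\infty$ elsewhere, and define $y'$ from $x'$ and $F'$ in the same way. Then $y'\le y$, and
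$$\xi_v(u,x')=p_v(u,F',\tau)\,(1-H_v(\tau,y'))\le p_v(u,F,\tau)\,(1-H_v(\tau,y))=\xi_v(u,x).\qquad∎$$

**Proof of Proposition 1.** Fix $v$ and a deadline, and write $\gamma_k=\gamma_v(k)$. It suffices to show that two kinds of changes do not increase the probability that all attempts up to the deadline fail.

- (a) A new attempt by $u$ is inserted at step $\tau$.
- (b) In the synchronous convention, the attempt of $u$ moves from step $\tau+1$ to step $\tau$, both within the deadline.

In case (a), regard $u$ as having been last in the list with success probability zero, and put $\mu=0$. In case (b), put $\mu=\lambda$. In both cases $1-\mu\ge\kappa$, and $u$ moves from a position $j$ to a position $i\le j$.

Let $a=w_{uv}\lambda^{\tau-1}$ and $b=\bar w\lambda^{\tau-1}$. For $i\le k<j$, the attempt at position $k$ has its probability changed from $e\gamma_k$ to $e\gamma_{k+1}$, for some $e\le b$. The ratio $(1-e\gamma_{k+1})/(1-e\gamma_k)$ is nondecreasing in $e$. Replacing each $e$ by $b$ and telescoping, the failure probability is multiplied by at most
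$$\frac{(1-a\gamma_i)(1-b\gamma_j)}{(1-\mu a\gamma_j)(1-b\gamma_i)}.$$
The denominator minus the numerator equals
$$(1-\mu)\,a\gamma_j(1-b\gamma_i)-(b-a)(\gamma_i-\gamma_j)\ \ge\ a\,[\kappa(1-\delta)(1-\bar w)-(\rho-1)\delta]\ \ge\ 0.\qquad∎$$

## B Proof of Theorem 1

**Shares for lists.** The algorithm may draw a node more than once, so we extend shares to lists. For a list $\mathbf s$ with underlying set $S$, let $\tilde c_i(\mathbf s)$ be $c(s_i,S)$ divided by the multiplicity of $s_i$. These shares sum to $r(S)$. By Theorem 2, adding entries to a list does not increase the share of any existing entry.

Fix a round and condition on the past. Let $O$ be a best fixed seed set, and list it as $\mathbf o=(o_1,\dots,o_K)$, with repetitions if needed. By symmetry among the $K$ draws, for every node $u$,
$$\mathbb E\,\hat g_t(u)=\frac1{n\mu_t(u)}\,\mathbb E\sum_{i=1}^K\mathbf 1\{s_i=u\}\,\tilde c_i(\mathbf s)=\frac Kn\,\mathbb E\,\tilde c_K(s_1,\dots,s_{K-1},u).$$
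The list $(s_1,\dots,s_{K-1},o_j)$ is a sublist of $(\mathbf s,\mathbf o)$. Therefore
$$\begin{aligned}
\frac nK\sum_{j=1}^K\mathbb E\,\hat g_t(o_j)
&\ge\mathbb E\sum_{j=1}^K\tilde c_{K+j}(\mathbf s,\mathbf o)\\
&=\mathbb E\Big[r_t(S_t\cup O)-\sum_{i=1}^K\tilde c_i(\mathbf s,\mathbf o)\Big]\\
&\ge r_t(O)-\mathbb E\,r_t(S_t).
\end{aligned}$$
Write $\mathrm{OPT}=\sum_tr_t(O)$, $\mathrm{ALG}=\mathbb E\sum_tr_t(S_t)$ and $G^*=\max_u\mathbb E\sum_t\hat g_t(u)$. Summing over rounds gives
$$nG^*\ge\mathrm{OPT}-\mathrm{ALG}. \tag{5}$$

**The Exp3 estimate.** Let $I_t$ indicate that the sampled node $z$ is active. Then
$$\sum_u\mu_t(u)\hat g_t(u)=I_t,\qquad\sum_u\mu_t(u)\hat g_t(u)^2=\sum_u\hat g_t(u),\qquad\mathbb E\sum_tI_t=\frac{\mathrm{ALG}}n.$$
Let $Z_t=\sum_uW_t(u)$. We have $\nu\hat g_t(u)/n\le1$ and $W_t(u)/Z_t\le\mu_t(u)/(1-\nu)$. Since $e^y\le1+y+y^2$ on $[0,1]$,
$$\ln\frac{Z_{t+1}}{Z_t}\le\frac{\nu}{n(1-\nu)}\Big(I_t+\frac\nu n\sum_u\hat g_t(u)\Big).$$
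Also, $\ln(Z_{T+1}/Z_1)\ge(\nu/n)\sum_t\hat g_t(u)-\ln n$ for every $u$. Summing over $t$ and taking expectations yields
$$(1-2\nu)\,G^*\le\frac{\mathrm{ALG}}n+\frac{n\ln n}\nu.$$
Combining this with (5) and $\mathrm{OPT}\le nT$, we obtain
$$\tfrac12\mathrm{OPT}-\mathrm{ALG}\le\nu nT+\frac{n^2\ln n}{2\nu}.$$
For $\nu=\sqrt{n\ln n/(2T)}$, the right side equals $n\sqrt{2nT\ln n}$. If that value of $\nu$ exceeds $1/2$, the claimed bound exceeds $nT$ and holds trivially. ∎

## C Proof of Theorem 3

A label cover instance consists of a biregular bipartite graph on $(L,R)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{xu}:\Sigma\to\Gamma$ for each edge $xu$. Labels $a$ for $x$ and $b$ for $u$ satisfy the edge if $\pi_{xu}(a)=b$.

We use the following result [Arora et al., 1998; Raz, 1998; Feige, 1998]. For every $\delta_0>0$, there are constant-size alphabets for which it is NP-hard to distinguish two cases:

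- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a fraction $\delta_0$ of the edges.

Fix a large integer $q$. Put $M=q^8$, $\delta_0=q^{-8}$, $p_0=1/(qM)$, $j_0=M/q$ and $\Lambda=(M+4)q^3$. The random coloring below is adapted from the partition systems of Feige [1998].

**Construction.** Create a source node $(\mathbf x,\mathbf a)$ for every $\mathbf x\in L^M$ and $\mathbf a\in\Sigma^M$. Set $K=|L|^M$.

A *probe* of $u\in R$ is a pair $(\mathbf x,j)\in L^M\times[M]$ with $x_j$ adjacent to $u$. Under this probe, the source $(\mathbf x,\mathbf a)$ *projects* to $\pi_{x_ju}(a_j)$. A *test* consists of a vertex $u$, a sequence of $M$ probes $(\mathbf x^i,j_i)$ of $u$, and a coloring $\omega:\Gamma\to[q]$. In a uniformly random test, $u$ is uniform, the probes are independent given $u$, and $\omega$ is independent of both.

The gadget of a test has the following nodes.

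- A node $y_0$, with all sources as in-neighbors.
- For $1\le i\le M$, a node $y_i$. Its in-neighbors are the sources $(\mathbf x^i,\mathbf a)$ whose projection under probe $i$ has color $1$.
- A node $z$ with senders $y_1,\dots,y_M,y_0$, in that order, and rule (4).
- $\Lambda$ leaves, each with $z$ as its only in-neighbor.

Attempts on nodes other than $z$ always succeed. Take equally many copies of each gadget, so that their total number $N$ is at least $\Lambda K$. The construction has polynomial size.

In the feed convention, the nodes $y_i$, the nodes $z$ and the leaves read at steps $1$, $2$ and $3$. In the synchronous convention, attempts on $z$ succeed surely at step $1$, follow (4) at step $2$, and fail afterwards. Both versions are decreasing and monotone. They behave identically in any gadget that contains no seed.

**Yes case.** For each $\mathbf x$, seed the source given by a satisfying labeling. In every test, all probes then project to the label of $u$. So $y_1,\dots,y_M$ are all active in a fraction $1/q$ of the tests, and all inactive in the others. The node $y_0$ is always active.

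For $j\le M$, we have $1-(1-p_0)^j\ge(1-1/q)\,p_0j$. Hence the spread is at least
$$N\Lambda\Big(1-\frac1q\Big)\frac1q\Big(\frac2q-\frac1{q^2}\Big)\ge N\Lambda\,\frac{2q-3}{q^3}. \tag{6}$$

**No case.** Fix a set of at most $K$ seeds, and first consider only its sources. Let $B(\mathbf x)$ be the set of seeded sources with first component $\mathbf x$. Its average size is at most $1$. Call $\mathbf x$ *large* if $|B(\mathbf x)|>q^2$. At most a fraction $q^{-2}$ of the tuples are large.

Let $B'(\mathbf x)$ be empty for large $\mathbf x$, and equal to $B(\mathbf x)$ otherwise. Put $\phi(\mathbf x)=|B'(\mathbf x)|$, so that $0\le\phi\le q^2$ and $\mathbb E\phi\le1$.

In a random test, let $Y_i$ indicate that $y_i$ is active. Let $Y'_i$ be the same indicator with $B'$ in place of $B$. Put $\zeta_i=Y'_i-\mathbb E_\omega Y'_i$, and note that $\mathbb E_\omega Y'_i\le\phi(\mathbf x^i)/q$. A bar denotes an average over the $M$ probes. Each $\mathbf x^i$ is uniform by biregularity, so
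$$\mathbb E\max\{\bar Y,1/q\}\le\frac1q+\frac1{q^2}+\mathbb E|\bar\zeta|+\mathbb E|\bar\phi-\mathbb E\phi|. \tag{7}$$

To bound $\bar\zeta$, let $\beta$ be the probability that two independent probes of a random $u$ have intersecting projected lists $B'$. Consider the following random labeling.

- For $x\in L$, draw a position $j$ and a tuple $\mathbf x$ with $x_j=x$. Use the label $a_j$ of a random member of $B'(\mathbf x)$.
- For $u\in R$, draw a probe and use the projection of a random member of its list.

Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction at least $\beta/q^4$ of the edges. Hence $\beta\le q^{-4}$. Probes with disjoint projected lists have independent indicators under $\omega$, and therefore
$$\mathbb E\bar\zeta^2\le1/M+\beta\le2q^{-4}.$$

To bound $\bar\phi$, let $\phi_j(x)=\mathbb E[\phi(\mathbf x)\mid x_j=x]$ for uniform $\mathbf x$. The variables $\phi_j(x_j)-\mathbb E\phi$ are projections of $\phi$ onto mutually orthogonal subspaces. Hence $\sum_j\operatorname{Var}\phi_j\le\operatorname{Var}\phi\le q^4$.

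The conditional mean $\mathbb E[\bar\phi\mid u]$ is the average of $\phi_j(x)$ over positions $j$ and neighbors $x$ of $u$. By Jensen's inequality, its variance is at most $q^4/M$. Also $\operatorname{Var}(\bar\phi\mid u)\le q^4/M$. Thus $\operatorname{Var}\bar\phi\le2q^{-4}$.

It follows that the right side of (7) is at most $1/q+4/q^2$. In a gadget with no seed, $z$ is active with probability at most $p_0M\max\{\bar Y,1/q\}$. At most $K$ gadgets contain a seed. So the spread is at most
$$K+N(M+2)+K\Lambda+N\Lambda\,\frac{q+4}{q^3}\le N\Lambda\,\frac{q+5}{q^3}.$$
The ratio of this bound to (6) is $(q+5)/(2q-3)$, which tends to $1/2$. ∎

## D Proof of Theorem 4

Write $p=p_1>0$ and $\sigma=p/2$. Fix $k$ with $\beta:=p_k/p<1$. Nodes are strong unless declared weak. In the feed convention, nodes read in a topological order, so every attempt by an active node is delivered.

A *gate with leak $\ell$* is an acyclic gadget attached to two strong input nodes, which may coincide, and having one strong output node. If the gadget contains no seed, it must satisfy two conditions for all activation times of the inputs.

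- If both inputs are active, the output is active with probability at least $\sigma$.
- If exactly one input is active, the output is active with probability at most $\ell$.

A gate with no seed and no active input has no active node.

**Lemma 3.** *For every $\ell>0$, there are $\eta>0$ and a finite gadget that is a gate with leak $\ell$ whenever all weak probabilities are at most $\eta$.*

*Proof.* First suppose that weak attempts always fail. They still cause fatigue. We build a gadget $\Pi(a,b)$ in which $a$ blocks its own signal unless $b$ removes the block. Let $B\ge2k$ and $L$ be integers to be chosen later.

1. A set $C_1$ consists of $\lceil B/p\rceil$ weak nodes, each with $b$ as its only in-neighbor.
2. There are $\lceil B/p^{L+3}\rceil$ disjoint paths leaving $a$. Each has two plain nodes, then $L$ guarded nodes, then one weak node. Every guarded node has all of $C_1$ as additional in-neighbors. The final weak nodes form the set $C_2$.
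3. One more path leaves $a$. It has $L+4$ plain nodes, followed by $L$ nodes guarded in the same way by $C_2$. Its last node is the output.

Attempts from $C_2$ precede the strong attempt at every node they guard. The same holds for $C_1$ if $b$ becomes active no later than $a$. In the synchronous convention this follows from the path lengths, with no ties. In the feed convention it follows from the listing order.

When its guards come first, a guarded node accepts the strong attempt with probability $p$ if no guard is active. The probability is at most $\beta p$ if at least $k-1$ guards are active. By Chebyshev's inequality, a binomial variable with mean at least $B$ is below $k-1$ with probability at most $4/B$.

Put $g=p^{2L+4}$. We need three cases.

- If $a$ is inactive, the output is inactive.
- Suppose that only $a$ is active. The number of active nodes in $C_2$ is binomial with mean at least $B$. So the output probability is at most $g(\beta^L+4/B)$.
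- Suppose that both are active, with $b$ no later than $a$. If at least $k-1$ nodes of $C_1$ are active, the expected number of active nodes in $C_2$ is at most $(B+1)\beta^L$. So the output probability is at least $g\,(1-4/B-(B+1)\beta^L)$.

Choose $B$ and then $L$ so that $\beta^L+4/B\le\ell/4$ and $4/B+(B+1)\beta^L\le1/2$. Take $\lceil2/g\rceil$ copies of $\Pi(a,b)$ and equally many copies of $\Pi(b,a)$. Send all their outputs to one new output node.

If exactly one input is active, the new output has probability at most $\lceil2/g\rceil\,g\ell/4\le3\ell/4$. If both are active, one of the two orientations has the required timing. The new output then has probability at least $p(1-1/e)>\sigma$.

Finally, allow weak attempts to succeed. Use one uniform coin per edge to couple the two processes. They differ with probability at most $\eta$ times the number of edges. Both bounds have slack, so a small enough $\eta$ preserves the gate conditions. ∎

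We next combine gates. A *circuit* is an acyclic gadget with given input nodes and one strong output. Fix a gate with leak $\ell$, and put $h=\lceil\sigma^{-3}\rceil$.

For circuits $A$ and $A'$ on the same inputs, form $A\otimes A'$ as follows. Take $h$ fresh copies of each, join their outputs in pairs by $h$ gates, and send the gate outputs to one new node.

Given the input times, let $x$, $y$ and $z$ be the output probabilities of $A$, $A'$ and $A\otimes A'$. The copies are conditionally independent, so $z\ge p\,(1-(1-\sigma xy)^h)$. Together with a union bound, this gives
$$x,y\ge\sigma\ \Longrightarrow\ z\ge\sigma,\qquad\qquad z\le h\,(xy+\ell x+\ell y). \tag{8}$$

**Lemma 4.** *There is $\eta>0$, depending only on the strong sequence, with the following property. For every $c>0$ and all large $Q$, one can construct in time $\mathrm{poly}(Q)$ a gate with at most $Q$ nodes and leak $Q^{-c}$.*

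*Proof.* Start from a gate $A_0$ with $s$ nodes and leak $\ell\le1/(6h)$. Define $A_{i+1}=A_i\otimes A_i$, using $A_0$ as the joining gate. By (8) and induction, $A_i$ is a gate with leak $\ell(3h\ell)^i$ and at most $s(4h)^i$ nodes.

Fix $\eta$ from Lemma 3 with $\ell=1/(6h)$. A constant number of the steps above gives a gate of constant size $s'$ whose leak $\ell'$ satisfies $3h\ell'\le\min\{1/2,(4h)^{-2c}\}$.

Restart the construction from this gate, and take the largest $i$ with $s'(4h)^i\le Q$. The resulting leak is at most $(4hs'/Q)^{2c}$, which is at most $Q^{-c}$ for large $Q$. ∎

**Construction.** We reduce from vertex cover. Let the input graph have $n_0$ vertices and $m_0\ge1$ edges, and let the budget be $K$ with $2\le K\le n_0$.

Fix an integer $J$ with $(J-4)/(J+2)>1-\varepsilon$. Choose $Q$, polynomial in the input size, that exceeds $n_0$, $(2K)^{2^J}$, $(4h)^{\lceil\log_2m_0\rceil}$ and a sufficiently large constant. From now on, all gates have at most $Q$ nodes and leak $Q^{-2J-4}$.

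Create one source for each vertex. For each edge, take the one-node circuit whose in-neighbors are the two endpoints. Combine these circuits by $\otimes$ along a balanced binary tree. The resulting *verifier* has at most $Q^2$ nodes.

Level $1$ consists of the outputs of $Q$ copies of the verifier. For $j<J$, split level $j$ into groups of $Q$ nodes. Attach a gate to every ordered pair within a group, allowing equal entries. The outputs of these gates form level $j+1$. Level $j$ has $Q^j$ nodes, and the network has $n\le Q^{J+2}$ nodes.

**Yes case.** Seed a vertex cover of size at most $K$. By (8), each verifier output is active with probability at least $\sigma$.

Let $f_j$ be the active fraction of level $j$. By the Cauchy–Schwarz inequality, at least a fraction $f_j^2$ of the next gates have both inputs active. Hence $\mathbb Ef_{j+1}\ge\sigma(\mathbb Ef_j)^2$, and the spread is at least $\sigma^{2^J}Q^J$.

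**No case.** Fix any set of at most $K$ seeds. Call a gate *faulty* if it contains no seed, has exactly one active input, and has an active output. The probability that some gate is faulty is at most $nQ^{-2J-4}\le1/n$. This event contributes at most $1$ to the spread.

Suppose that no gate is faulty. The seeded sources leave some edge uncovered. In a verifier with no seed, every subcircuit involving that edge has an inactive output, by induction along the tree. So the number $k_j$ of active nodes in level $j$ satisfies
$$k_1\le K,\qquad k_{j+1}\le k_j^2+K.$$
It follows that $k_j+K\le(2K)^{2^{j-1}}\le Q$.

Between two consecutive levels, at most $K+2Qk_j\le3Q^2$ gates have a seed or an active input. All other gates there are entirely inactive. Counting sources, verifiers and these gates, the spread is at most
$$1+K+Q^3+3(J-1)Q^3\le3JQ^3.$$

For large $Q$, the ratio between the two cases is at least
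$$\frac{\sigma^{2^J}Q^{J-3}}{3J}\ge Q^{J-4}\ge n^{(J-4)/(J+2)}>n^{1-\varepsilon}.\qquad∎$$
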